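\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\ind}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{A central limit theorem and a Bernstein type inequality for the smallest sum of selections from a random array}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

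\begin{abstract}
\noindent
Let the array $\{a_{i,j,k}\}_{1\le i,j,k\le n}$ have independent entries, all uniform on $[0,1]$ or all standard exponential. Let $M_n$ be the minimum of $\sum_i a_{i,\sigma(i),\pi(i)}$ over permutations $\sigma$ and $\pi$, that is, the optimum of the random three dimensional axial assignment problem. We prove that the variance of $M_n$ has order $n^{-3}$, that $M_n$ satisfies a Bernstein type inequality at this scale, and that $(M_n-\E M_n)/\sqrt{\Var M_n}$ is asymptotically standard normal. The same holds in every fixed dimension $d\ge3$, with variance of order $n^{3-2d}$. The proofs neither use nor identify the leading constants of the mean and the variance.
\end{abstract}

\section{Random Arrays and Their Smallest Selection}

Let $\{a_{i_1,\ldots,i_d}\}_{1\le i_1,\ldots,i_d\le n}$ be a $d$ dimensional array, and put
\begin{equation}\label{def:stat}
T:=\sum_{i=1}^n a_{i,\pi_1(i),\ldots,\pi_{d-1}(i)}
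\qquad\text{and}\qquad
M_n:=\min_{\pi_1,\ldots,\pi_{d-1}\in S_n}T .
\end{equation}
When the array is fixed and the permutations are random, $T$ is a classical statistic. For $d=2$, Hoeffding \cite{Hoe} gave conditions for its asymptotic normality and Chatterjee \cite{Cha05} proved a Bernstein type inequality. Banerjee and Sordello \cite{BS} proved such an inequality for $d=3$. These results describe a typical selection. We ask the same two questions about the smallest selection from a random array. Throughout, \emph{the entries are independent, and are either all uniform on $[0,1]$ or all exponential with mean one}.

For $d=2$ this is the random assignment problem, and $\E M_n\to\zeta(2)$ by a theorem of Aldous \cite{Ald}. Talagrand \cite{Tal} bounded the fluctuations by $n^{-1/2}$ times a logarithmic factor, and W\"astlund \cite{Was} computed the variance for exponential entries. A central limit theorem was obtained only recently, by Mordant \cite{Mor}.

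For $d\ge3$ the optimization problem is NP-hard \cite{Kar}. Martin, M\'ezard and Rivoire \cite{MMR} studied it by the cavity method. They assumed self-averaging and predicted a frozen glassy phase, in which replica symmetry is broken. Frieze and Sorkin \cite{FS} found the order of $\E M_n$ up to a factor $\log n$, which was removed by Frankston, Kahn, Narayanan and Park.

\begin{theorem}[Theorem 1.7 and Corollary 1.8 in \cite{FKNP}]\label{thm:FKNP}
For each $d\ge3$ there are $c,C>0$ such that $c\,n^{2-d}\le \E M_n\le C\,n^{2-d}$ for all $n$.
\end{theorem}

\noindent
We determine the order and the limiting shape of the fluctuations about this mean.

\begin{theorem}\label{thm:bern}
Fix $d\ge3$, and let the entries be uniform or exponential as above. There are $c,C>0$, depending only on $d$, such that for all $n$ and all $t\ge0$,
\begin{equation}\label{eq:bern}
\P\big(|M_n-\E M_n|\ge t\big)\le 2\exp\left\{-\frac{c\,n^{d-1}t^2}{\E M_n+t}\right\}.
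\end{equation}
Conversely, for $n\ge C$, for $0\le t\le n^{2-d}/6$ and for either choice of sign,
\begin{equation}\label{eq:sharp}
\P\big(\pm(M_n-\E M_n)\ge t\big)\ge c\exp\left\{-C\,n^{2d-3}t^2\right\}.
\end{equation}
In particular $\Var M_n=\Theta(n^{3-2d})$.
\end{theorem}

\begin{theorem}\label{thm:clt}
Fix $d\ge3$, and let the entries be uniform or exponential as above. Then, as $n\to\infty$,
\[
\frac{M_n-\E M_n}{\sqrt{\Var M_n}}\ \longrightarrow\ N(0,1)\qquad\text{in distribution.}
\]
\end{theorem}

\noindent
We know of no earlier determination of the order of the variance, and of no limit law, for any $d\ge3$. The central limit theorems of Cao \cite{Cao} for optimization problems on sparse random graphs rest on long range independence, a form of replica symmetry that is not expected here. We do not need the optimal selection to be determined locally. We only need its local statistics to be concentrated, and this turns out to follow from convexity.

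\section{On Poisson processes and log-concave measures}

We first rescale the problem and embed it in a Poisson process.

\begin{definition}
Take $d$ disjoint classes of $n$ vertices. A \emph{cell} is a set with one vertex from each class. A set $V$ is \emph{balanced of size $m$} if it has $m$ vertices in each class. Let $\omega$ be a Poisson process of pairs $z=(e,w)$, where $e$ is a cell and $w>0$, whose intensity $\kappa$ is $n^{1-d}\,dw$ on every cell. We call $z$ an \emph{edge} of \emph{cost} $w$. A \emph{matching} of a balanced set $V$ is a set of edges whose cells partition $V$. The least total cost of a matching is $X(V)$, and $\M(V)$ is the almost surely unique minimizer.
\end{definition}

\noindent
We omit $V$ when it is the set of all vertices, and write $X_m$ for $X(V)$ when only the size $m$ of $V$ matters. The smallest costs $w_e$ on the cells are independent exponentials with mean $n^{d-1}$. Thus $X$ has the law of $n^{d-1}M_n$ for exponential entries. The costs of the edges at any one vertex form a Poisson process of rate one.

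Write $D_zF(\omega)=F(\omega+z)-F(\omega)$ and, for a cell $e\subset V$,
\[
\Delta_e(V):=X(V)-X(V\setminus e).
\]
Apart from ties, a new edge $(e,w)$ enters the optimal matching exactly when $w<\Delta_e(V)$. Moreover
\begin{equation}\label{eq:diff}
D_{(e,w)}X(V)=-(\Delta_e(V)-w)_+ .
\end{equation}

The next lemma collects the Mecke formula and the Poincar\'e inequality (Chapters 4 and 18 of \cite{LP}), and a consequence of Wu's modified logarithmic Sobolev inequality \cite{Wu}. As usual $\Ent(F)=\E[F\log F]-\E F\log\E F$.

\begin{lemma}\label{lem:poisson}
For nonnegative $H$, square integrable $F$ and bounded $F$ respectively,
\begin{align*}
\E\sum_{z\in\omega}H(z,\omega)&=\int \E H(z,\omega+z)\,\kappa(dz),\\
\Var F&\le\int\E(D_zF)^2\,\kappa(dz),\\
\Ent(e^F)&\le\frac12\int\E\Big[(D_zF)^2\max\big(e^{F(\omega)},e^{F(\omega+z)}\big)\Big]\,\kappa(dz).
\end{align*}
\end{lemma}

We also use the chaos expansion in its simplest setting. Let $N_z(s)$, $0\le s\le1$, be finitely many independent Poisson processes of rate $\theta$, generating the filtration $\F_s$. A square integrable function $F$ of the variables $N_z(1)$ has an orthogonal expansion $F=\sum_{j\ge0}F_j$ in Charlier polynomials of total degree $j$. The sum $\Pi_kF:=\sum_{j\le k}F_j$ is its projection on the polynomials of degree at most $k$.

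\begin{lemma}\label{lem:chaos}
In this setting,
\begin{equation}\label{eq:chaos}
\theta\sum_z\E(D_zF)^2=\sum_j j\,\E F_j^2,
\qquad
\E\big(\E[F\mid\F_s]\big)^2=\sum_j s^j\,\E F_j^2 .
\end{equation}
Put $u_z(s)=\E[D_zF\mid\F_s]$ and $\Gamma=\theta\sum_z\int_0^1u_z(s)^2ds$. Then $\E\Gamma=\Var F$. If, along a sequence of such functions, $\Gamma/\Var F\to1$ in probability and
\[
\theta\sum_z\int_0^1\E u_z(s)^4\,ds=o\big((\Var F)^2\big),
\]
then $(F-\E F)/\sqrt{\Var F}$ converges in distribution to $N(0,1)$.
\end{lemma}

\noindent
The identities (\ref{eq:chaos}) are standard properties of the expansion \cite{LP}. The martingale $\E[F\mid\F_s]$ jumps by $u_z(s-)$ when $N_z$ jumps, and $\Gamma$ is its predictable quadratic variation. The last assertion is therefore the martingale central limit theorem (Section 5.5 of \cite{LS}).

\begin{lemma}[Pr\'ekopa \cite{Pre}]\label{lem:prekopa}
Let $\nu$ be a probability measure on $\mathbb R^N$ with a log-concave density. If $\mathcal A,\mathcal B,\mathcal E$ are Borel sets with $\frac12(\mathcal A+\mathcal B)\subset\mathcal E$, then $\nu(\mathcal E)\ge\sqrt{\nu(\mathcal A)\nu(\mathcal B)}$.
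\end{lemma}

\section{Strategy of the Proofs}

By (\ref{eq:diff}) and Lemma \ref{lem:poisson}, the concentration of $X$ is governed by the upper tail of $\Delta_e$, the price of covering $d$ further vertices. For $d=2$ one bounds this price by repairing a matching along a short alternating path. For $d\ge3$ each inserted edge uncovers more vertices than it helps, so a different argument is needed.

We first show that $X(V\setminus e)$ is not much larger than $X(V)$ for a positive fraction of the cells $e$ (Proposition \ref{prop:many}). To do so we repeatedly delete an edge of the current optimum or raise its cost. On configurations with few such cells each of these moves expands probability by a constant factor, so those configurations are exponentially rare. We then bring in the vertices of a prescribed cell one at a time (Proposition \ref{prop:tail}). Exchanging one vertex at a time is an idea from the solution of Shamir's problem by Johansson, Kahn and Vu \cite{JKV}. Both steps survive an exponential tilt, and Herbst's argument gives (\ref{eq:bern}). The lower bound (\ref{eq:sharp}) comes from a perturbation of the costs, of the kind that Chatterjee \cite{Cha19} used for $d=2$.

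Concentration does not rule out a limit such as the minimum of two Gaussians. That would occur if two kinds of matchings, with different local statistics, competed for the optimum. The main observation for Theorem \ref{thm:clt} excludes this competition. By symmetry we may condition on the diagonal being optimal, and \emph{the conditional law of the array is log-concave}. The midpoint of two arrays with different local statistics has an abnormally small value of $\sum_e\exp(-w_e)$, and Lemma \ref{lem:prekopa} turns this into a contradiction (Proposition \ref{prop:self}). This use of midpoints follows the proof by Arias-de-Reyna, Ball and Villa \cite{ABV} of the Gromov--Milman concentration theorem \cite{GM}.

Finally, symmetric polynomials of low degree are combinations of small subgraph counts, as in the work of Janson \cite{Jan} and Friedgut \cite{Fri}. From this we deduce that the low degree part of the gradient of $X$ agrees asymptotically with that of a local function (Proposition \ref{prop:local}). This is enough to apply Lemma \ref{lem:chaos}.

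\section{Proofs of the results}

Until the proof of Theorem \ref{thm:bern} is complete, $c$ and $C$ are positive constants depending only on $d$, which may change from line to line. We take $n$ large unless we say otherwise. By Theorem \ref{thm:FKNP} there is $A\ge1$ with $\E X\le An/4$. Put
\[
L=An,\qquad \mu=6A,\qquad B=100\mu,\qquad p=1/B .
\]
A bar denotes truncation at $L$, so that $\bar X=\min(X,L)$. Let $\Phi_m(\lambda)=\E e^{\lambda\bar X_m}$.

\begin{proposition}\label{prop:many}
Let $V$ be balanced of size $m\in[n/3,n]$. Let $Y(V)$ be the least $y\ge X(V)$ such that $X(V\setminus e)\le y$ for at least a fraction $p$ of the cells $e\subset V$. Then for $|\lambda|\le p$ and $K\ge0$,
\[
\E\big[e^{\lambda\bar X(V)};\ \bar Y(V)>\bar X(V)+K\big]\le e^{2-2pK}\,\Phi_m(\lambda).
\]
\end{proposition}

\begin{proof}
Restrict $\omega$ to $V$. If $X(V)\le L$, at most $L/\mu\le m/2$ edges of $\M(V)$ cost more than $\mu$. In this case we define a random move. Choose an edge $(e,w)\in\M(V)$ uniformly among those with $w\le\mu$.
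\begin{itemize}
\item If deleting it increases $X(V)$ by at most $B$, delete it.
\item Otherwise, increase its cost by an amount uniform on $[0,B]$.
\end{itemize}
In the second case the altered edge stays in the optimal matching. In both cases $X(V)$ increases by at most $B$, and no $X(U)$ with $U\subset V$ decreases. For $F\ge0$, let $QF(\omega)$ be the mean value of $F$ after the move, with $QF(\omega)=0$ if $X(V)>L$.

Let $r(\omega)$ be the fraction of cells $e\subset V$ with $\Delta_e(V)\ge0$. We claim that
\begin{equation}\label{eq:move}
\E\,QF\le 2\mu\,\E\big[(r+1/B)F\big].
\end{equation}
Each edge is chosen with probability at most $2/m$. By the Mecke formula, deletions contribute at most
\[
\frac2m\,n^{1-d}\sum_{e\subset V}\int_0^\mu\E\big[F(\omega);\ w\le\Delta_e(V)\big]\,dw\le2\mu\,\E[rF].
\]
For the other moves, denote the old cost by $w$ and the new cost by $w'$. Applying the Mecke formula once in each direction, we see that they contribute at most
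\[
\frac{2}{mB}\int_0^\mu dw\ n^{1-d}\sum_{e\subset V}\int_0^\infty\E\big[F(\omega+(e,w'));\ w'\le\Delta_e(V)\big]\,dw'
=\frac{2\mu}{mB}\,\E\big[|\M(V)|\,F\big].
\]
Since $|\M(V)|=m$, this proves (\ref{eq:move}). In particular the law after a move is absolutely continuous, so the optimum remains almost surely unique when moves are repeated.

Set $\tilde QF=Q(\ind_{\{r<p\}}F)$. As $2\mu(p+1/B)=1/25<e^{-3}$, iterating (\ref{eq:move}) gives
\[
\E\,\tilde Q^kF\le e^{-3k}\,\E F .
\]
Take $k=\lfloor K/B\rfloor$ and $F=e^{\lambda\bar X(V)}$. Start from a configuration $\omega$ in the event of the proposition, and let $x$ be its value of $X(V)$. Then $x+K<\min(L,Y(V))$. During the first $k$ moves $X(V)$ stays in $[x,x+kB]$, so all these moves are defined. A cell that has $\Delta_e(V)\ge0$ at one of these stages had $X(V\setminus e)\le x+K$ at the start. Hence $r<p$ at every stage, and
\[
\tilde Q^kF(\omega)\ge e^{\lambda x-|\lambda|kB}\ge e^{\lambda x-k}.
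\]
The expectation in the proposition is therefore at most $e^{-2k}\Phi_m(\lambda)$.
\end{proof}

\begin{proposition}\label{prop:tail}
There is $\lambda_1>0$, depending only on $d$, such that the following holds. Let $V$ be balanced of size $m\in[n/2,n]$, let $e\subset V$ be a cell, and put $\Delta^*=\bar X(V)-\bar X(V\setminus e)$. Then for $|\lambda|\le\lambda_1$ and $K\ge0$,
\[
\E\big[e^{\lambda\bar X(V\setminus e)};\ \Delta^*>K\big]\le Ce^{-cK}\,\Phi_{m-1}(\lambda).
\]
\end{proposition}

\begin{proof}
We begin by exchanging one vertex. Let $U$ be balanced of size $m-1$, let $v\notin U$, and put $q=p/4$. Let $Z(U,v)$ be the least $y\ge X(U)$ such that $X(U-u+v)\le y$ for at least a fraction $q$ of the vertices $u\in U$ in the class of $v$.

Condition on the edges inside $U$, and call a cell $f\subset U$ good if $X(U\setminus f)\le Y(U)$. At least a fraction $p/2$ of the vertices $u\in U$ in the class of $v$ lie in $p(m-1)^{d-1}/2$ or more good cells. Fix such a $u$. If $f\ni u$ is good and the cell $f-u+v$ carries an edge of cost at most $K/2$, then $X(U-u+v)\le Y(U)+K/2$. The conditional probability that no such edge exists is at most $e^{-cK}$. By Markov's inequality, the conditional probability that more than half of these $u$ fail is at most $2e^{-cK}$. Outside that event $Z(U,v)\le Y(U)+K/2$. Together with Proposition \ref{prop:many}, this gives $\beta=\beta(d)>0$ such that, for $|\lambda|\le p$,
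\begin{equation}\label{eq:swap}
\E\big[e^{\lambda\bar X(U)};\ \bar Z(U,v)>\bar X(U)+K\big]\le Ce^{-\beta K}\,\Phi_{m-1}(\lambda).
\end{equation}
Let $\lambda_1=\min(p,\beta/(2d))$ and $|\lambda|\le\lambda_1$. Fix $K$ and put
\[
\chi(y)=\P\big(\bar X(U)\le y,\ \bar Z(U,v)>y+K\big),
\]
which by symmetry does not depend on $U$ or $v$. Substituting $y=\bar X(U)+s$ and using (\ref{eq:swap}) with $K+s$ in place of $K$, we get
\begin{equation}\label{eq:chi}
\int_{\mathbb R}e^{\lambda y}\chi(y)\,dy\le Ce^{-\beta K}\,\Phi_{m-1}(\lambda).
\end{equation}

Next we exchange $d-1$ vertices. Write $e=\{v_1,\ldots,v_d\}$ with $v_i$ in class $i$, and let $V_0=V\setminus e$. For vertices $u_i\in V_0$ of class $i$, define $V_i=V_{i-1}-u_i+v_i$ for $1\le i\le d-1$. Let $Y^*$ be the least $y\ge X(V_0)$ such that $X(V_{d-1})\le y$ for at least a fraction $q^{d-1}/2$ of the tuples $(u_1,\ldots,u_{d-1})$. We claim that for every $y$,
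\begin{equation}\label{e:chain}
\P\big(\bar X(V_0)\le y,\ \bar Y^*>y+(d-1)K\big)\le2q^{1-d}\sum_{i=1}^{d-1}\chi\big(y+(i-1)K\big).
\end{equation}
We may assume $y+(d-1)K<L$, and then the bars can be dropped. Let $\alpha_i$ be the fraction of tuples $(u_1,\ldots,u_i)$ with $X(V_i)\le y+iK$. Let $\delta_i$ be the fraction of tuples $(u_1,\ldots,u_{i-1})$ with
\[
X(V_{i-1})\le y+(i-1)K\qquad\text{and}\qquad Z(V_{i-1},v_i)>y+iK .
\]
Then $\E\delta_i=\chi(y+(i-1)K)$, and $\alpha_i\ge q(\alpha_{i-1}-\delta_i)$ by the definition of $Z$. On the event in (\ref{e:chain}) we have $\alpha_0=1$ and $\alpha_{d-1}<q^{d-1}/2$, which forces $\sum_i\delta_i\ge q^{d-1}/2$. Markov's inequality proves (\ref{e:chain}).

Multiply (\ref{e:chain}) by $e^{\lambda y}$ and integrate. On the left keep only $y\in[\bar X(V_0),\bar X(V_0)+1]$. On the right use (\ref{eq:chi}), noting that the shifts cost a factor at most $e^{d|\lambda|K}\le e^{\beta K/2}$. The result is
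\begin{equation}\label{eq:star}
\E\big[e^{\lambda\bar X(V_0)};\ \bar Y^*>\bar X(V_0)+(d-1)K+1\big]\le Ce^{-\beta K/2}\,\Phi_{m-1}(\lambda).
\end{equation}

It remains to cover $v_d$. Neither $X(V_0)$ nor any $X(V_{d-1})$ depends on the edges containing $v_d$. An edge on the cell $\{u_1,\ldots,u_{d-1},v_d\}$ extends a matching of $V_{d-1}$ to a matching of $V$. Hence, given the edges that avoid $v_d$, the probability that $X(V)>Y^*+K$ is at most $e^{-cK}$. Combining this with (\ref{eq:star}) and renaming $K$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bern}]
We treat exponential entries first. With $V,e,\Delta^*$ as in Proposition \ref{prop:tail}, we have $D_{(e,w)}\bar X(V)=-(\Delta^*-w)_+$. When this is nonzero, the old and the new value of $\bar X(V)$ both lie between $\bar X(V\setminus e)$ and $\bar X(V\setminus e)+\Delta^*$. So Lemma \ref{lem:poisson} and Proposition \ref{prop:tail} give $\lambda_0=\lambda_0(d)\in(0,\lambda_1]$ such that, for $|\lambda|\le\lambda_0$ and $n/2\le m\le n$,
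\[
\Ent\big(e^{\lambda\bar X_m}\big)
\le\frac{\lambda^2n}{6}\,\E\Big[e^{\lambda\bar X(V\setminus e)}\,e^{|\lambda|\Delta^*_+}(\Delta^*_+)^3\Big]
\le C\lambda^2n\,\Phi_{m-1}(\lambda).
\]
Let $H_m(\lambda)=\lambda^{-1}\log\Phi_m(\lambda)$ and $H_m(0)=\E\bar X_m$. This is a smooth function with values in $[0,L]$, and the last display says that
\begin{equation}\label{eq:herbst}
H_m'(\lambda)\le Cn\,\frac{\Phi_{m-1}(\lambda)}{\Phi_m(\lambda)} .
\end{equation}

To integrate (\ref{eq:herbst}) we need to compare consecutive sizes. We show that for some $b=b(d)\ge4A$,
\begin{equation}\label{eq:means}
\E\bar X_{m-1}\le\E\bar X_m+b\qquad\text{whenever } n/2\le m-1<n .
\end{equation}
Fix $V$ of size $m$ and $v\in V$. For cells $e\subset V$ containing $v$ put $\psi(e)=\bar X(V\setminus e)$. If $e$ and $e'$ differ in one vertex, then $\psi(e)$ and $\psi(e')$ are conditionally independent and identically distributed given the edges inside $V\setminus(e\cup e')$. Each depends in addition only on the edges at one vertex. The Poincar\'e inequality for those edges, and Proposition \ref{prop:tail} with $\lambda=0$ and size $m-1$, give $\E(\psi(e)-\psi(e'))^2\le C$. By the triangle inequality this holds for all $e,e'\ni v$. Looking at the edge of $\M(V)$ that covers $v$, we get
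\[
\psi(e')-\bar X(V)\le\sum_{(e,w)\in\omega:\ v\in e\subset V}\big(\psi(e')-\psi(e)-w\big)_+ .
\]
The function $\psi$ is independent of the edges in this sum. So the sum has mean at most $\frac12\max_e\E(\psi(e')-\psi(e))^2\le C$, which proves (\ref{eq:means}).

For $0\le\lambda\le\lambda_0$ define
\[
H(\lambda)=\max_{n/2\le m\le n}\big\{H_m(\lambda)-b(n-m)\big\}.
\]
By (\ref{eq:means}), $H(0)=\E\bar X$. Any maximizing $m$ has $b(n-m)\le L$, and so $m\ge3n/4$. Comparing it with $m-1$ gives $\Phi_{m-1}(\lambda)\le e^{b\lambda}\Phi_m(\lambda)$. By (\ref{eq:herbst}), the right derivative of $H$ is at most $Cn$. Hence $H_n(\lambda)\le H(\lambda)\le\E\bar X+Cn\lambda$.

For $-\lambda_0\le\lambda<0$, let $(e,w)$ be the cheapest edge at a fixed vertex, and let $V$ be the set of all vertices. Then $\bar X\le w+\bar X(V\setminus e)$. The two summands are independent, the first is standard exponential, and the second is distributed as $\bar X_{n-1}$. Thus $\Phi_{n-1}(\lambda)\le(1+|\lambda|)\Phi_n(\lambda)$, and (\ref{eq:herbst}) gives $H_n'(\lambda)\le Cn$. We have proved that
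\[
\E e^{\lambda(\bar X-\E\bar X)}\le e^{Cn\lambda^2}\qquad\text{for }|\lambda|\le\lambda_0 ,
\]
and therefore $\P(|\bar X-\E\bar X|\ge t)\le2\exp\{-ct^2/(n+t)\}$.

We now remove the truncation. Since $\E\bar X\le L/4$, we have $\P(X\ge L)\le e^{-cn}$. Colour the edges independently and uniformly with $j$ colours. The colour classes are independent, and the optimum of each has the law of $jX$. Hence $\P(X>jL)\le\P(X>L)^j$, and
\begin{equation}\label{eq:far}
\P(X>x)\le e^{-cx}\qquad\text{for }x\ge L .
\end{equation}
In particular $\E X-\E\bar X=o(1)$. Use the bound for $\bar X$ together with (\ref{eq:far}) when $t\le L$, and (\ref{eq:far}) alone when $t>L$. This gives
\begin{equation}\label{eq:scaled}
\P(|X-\E X|\ge t)\le C\exp\left\{-\frac{ct^2}{n+t}\right\}.
\end{equation}

For the lower bound, take $|\eps|\le1/2$ and replace every cost $w$ by $w+\eps\min(w,1)$. This multiplies the intensity by $1/(1+\eps)$ on the costs in $(0,1+\eps]$ and leaves it unchanged elsewhere. The density of the new law with respect to the old one therefore has second moment $\exp\{n\eps^2/(1+\eps)\}\le e^{2n\eps^2}$.

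Let $\xi_1,\ldots,\xi_n$ be the smallest costs at the vertices of the first class. They are independent standard exponentials. For a suitable $C_1=C_1(d)$, with probability at least $1/2$ we have both
\[
\sum_i\min(\xi_i,1)\ge n/2\qquad\text{and}\qquad|X-\E X|\le C_1\sqrt n .
\]
On this event the cost of every matching moves by at least $|\eps|n/2$ in the direction of $\eps$, and the new optimum is at most $3X/2\le L$. For $0\le t\le n/5$, choose $\eps=\pm2(t+C_1\sqrt n)/n$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
\P\big(\pm(X-\E X)\ge t,\ X\le L\big)\ge\tfrac14e^{-2n\eps^2}\ge c\,e^{-16t^2/n}.
\end{equation}

Uniform entries are obtained from exponential ones by the map $a\mapsto1-e^{-a}$. This map is increasing and subadditive, and its value lies between $a-a^2/2$ and $a$. So the rescaled optimum $X^{\rm u}$ for uniform entries satisfies
\begin{equation}\label{eq:unif}
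0\le X-X^{\rm u}\le\frac{X^2}{2n^{d-1}}\le\frac{X^2}{2n^2}.
\end{equation}
The difference is bounded on $\{X\le L\}$, and it is bounded in $L^2$ by (\ref{eq:far}). It follows that (\ref{eq:scaled}) holds for $X^{\rm u}$, and so does (\ref{eq:lower}) for $t\le n/6$, with other constants.

Rescaling now gives (\ref{eq:sharp}). It also gives (\ref{eq:bern}), because $n^{d-1}\E M_n\ge cn$ and because the prefactor in (\ref{eq:scaled}) can be reduced to $2$ by decreasing $c$. For each of the finitely many remaining $n$, the variable $M_n$ has an exponential tail, so (\ref{eq:bern}) holds after decreasing $c$ once more.
\end{proof}

From now on $\Delta_e$ refers to the set of all vertices. If $\Delta_e>K\ge0$, then either $\Delta^*>K$ or $X>\max(L,K)$. So Proposition \ref{prop:tail} and (\ref{eq:far}) give
\begin{equation}\label{eq:Delta}
\P(\Delta_e>K)\le Ce^{-cK}.
\end{equation}

\begin{remark}
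By the Mecke formula, the expected number of edges of $\M$ with cost above $x$ is $n\int_x^\infty\P(\Delta_e>w)\,dw\le Cne^{-cx}$. Also, $\M$ has an edge of cost at least $\max_i\xi_i$. For exponential entries, the largest entry of the optimal selection therefore has order $n^{1-d}\log n$ with probability tending to one.
\end{remark}

To prove Theorem \ref{thm:clt} we discretize the costs. Fix $\eta>0$ and an integer $J\ge1$, and put $R=J\eta$. Discard the edges of cost above $R$, and give each remaining edge the label $\lceil w/\eta\rceil$. Call the resulting labelled hypergraph $G=G(\omega)$. It is described by the numbers $N_{e,i}$ of edges with cell $e$ and label $i$, which are independent Poisson variables of mean $\theta=\eta n^{1-d}$. Set $X'=\E[X\mid G]$. Then
\begin{equation}\label{eq:disc}
\E(X-X')^2\le Cn\,(e^{-cR}+\eta^2),
\end{equation}
with constants depending only on $d$. Indeed, by the Poincar\'e inequality and (\ref{eq:Delta}), averaging out the edges of cost above $R$ loses variance at most $n\int_R^\infty\E(\Delta_e-w)_+^2\,dw\le Cne^{-cR}$. Given $G$, the other costs are independent and uniform on intervals of length $\eta$. The averaged optimum is a $\sqrt n$-Lipschitz function of them in the Euclidean norm, since a matching has $n$ edges. By the Poincar\'e inequality on a cube, its conditional variance is at most $\eta^2n$.

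In what follows $\eta$, $J$ and an integer $k\ge1$ are fixed while $n\to\infty$, and constants may depend on them. Let $\N(G,e)$ be the neighbourhood of the cell $e$ formed by all paths of at most $k$ edges that start at a vertex of $e$. We consider it up to isomorphisms preserving classes, labels and the vertices of $e$. Since $G$ has mean degree $R$, the usual comparison with a Poisson branching process gives two facts.
\begin{itemize}
\item[(i)] The law of $\N(G,e)$ converges in total variation to a law $(\rho_\tau)$ on a countable set of types $\tau$. The number of vertices within distance $k$ of a given vertex has bounded second moment.
\item[(ii)] The neighbourhoods of two disjoint cells are asymptotically independent in total variation. Consequently, if $\varphi_n(\N(G,e))$ is bounded in $L^2$, then its average over all cells differs from its mean by $o(1)$ in $L^1$.
\end{itemize}
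The consequence in (ii) follows from truncation and a second moment computation.

\begin{proposition}\label{prop:self}
Let $\tau$ be a type, and let $h:[0,\infty)\to[0,1]$ be Lipschitz and constant on $[R,\infty)$. Put
\[
W=\frac1n\sum_{z=(e,w)\in\M}h(w)\,\ind\{\N(G(\omega-z),e)=\tau\}.
\]
Then $\E|W-\E W|\to0$.
\end{proposition}

\begin{proof}
With probability $1-O(n^{2-d})$, no cell carries two edges of cost at most $R$. We may therefore compute $G$ and $W$ from the array $\mathbf w=(w_e)$ of smallest costs alone.

Fix a partition $\M_0$ of the vertices into cells. The arrays for which $\M_0$ is optimal form a convex cone $\mathcal C$. The entries are independent exponentials, so the law $\nu$ of $\mathbf w$ conditioned on $\mathcal C$ has a log-concave density. Permutations within the classes preserve the law of $\mathbf w$ and act transitively on the partitions into cells. Hence \emph{every function of $\mathbf w$ that is invariant under these permutations has the same law under $\nu$ as under $\P$}. This applies to $W$ and to
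\[
S(\mathbf w)=\sum_e\exp(-w_e),
\]
where the sum is over all $n^d$ cells. Note that $\Var S\le n/2$, and that
\begin{equation}\label{eq:mid}
S(\mathbf w)+S(\mathbf w')-2S\Big(\frac{\mathbf w+\mathbf w'}2\Big)
=\sum_e\big(\exp(-w_e/2)-\exp(-w'_e/2)\big)^2=:\delta(\mathbf w,\mathbf w')^2 .
\end{equation}

Call an array regular if it has the following three properties.
\begin{itemize}
\item $S(\mathbf w)\le\E S+n^{2/3}$.
\item At most $n^{9/10}$ entries are within $n^{-1/9}$ of the set $\{\eta,2\eta,\ldots,R\}$.
\item The numbers $n_v$ of vertices within distance $k$ of $v$ in $G$ satisfy $\sum_vn_v^2\le n\log n$.
\end{itemize}
Regularity is an invariant event. It has probability $1-o(1)$ by Chebyshev's inequality, Markov's inequality and (i).

We claim that, uniformly over regular $\mathbf w,\mathbf w'$ with unique optimum $\M_0$,
\begin{equation}\label{eq:close}
\delta(\mathbf w,\mathbf w')^2\le4n^{2/3}\quad\Longrightarrow\quad|W(\mathbf w)-W(\mathbf w')|=o(1).
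\end{equation}
Say that a cell is changed if its label, or its presence in $G$, differs between the two arrays. A changed cell is either counted in the second property of $\mathbf w$, or contributes at least $cn^{-2/9}$ to $\delta^2$. So there are $O(n^{9/10})$ changed cells. By the third property and the Cauchy--Schwarz inequality, only $o(n)$ vertices are within distance $k$ of a changed cell in the hypergraph of $\mathbf w$. Hence all but $o(n)$ cells of $\M_0$ have the same neighbourhood in the two arrays. Moreover $h(w)$ is a Lipschitz function of $\exp(-w/2)$, so
\[
\sum_{e\in\M_0}|h(w_e)-h(w_e')|\le C\sqrt n\,\delta(\mathbf w,\mathbf w')=o(n).
\]
This proves (\ref{eq:close}).

Suppose that the proposition fails. Then there are $\eps>0$ and numbers $x_n$ such that, along a subsequence, both $\{W\le x_n\}$ and $\{W\ge x_n+\eps\}$ have probability at least $2\eps$. Let $\mathcal A$ and $\mathcal B$ be the sets of regular arrays with unique optimum $\M_0$ in these two events. For large $n$ we have $\nu(\mathcal A),\nu(\mathcal B)\ge\eps$. By (\ref{eq:close}), $\delta^2>4n^{2/3}$ on $\mathcal A\times\mathcal B$. Then (\ref{eq:mid}) and the first property give
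\[
\tfrac12(\mathcal A+\mathcal B)\subset\{S\le\E S-n^{2/3}\}.
\]
By Lemma \ref{lem:prekopa}, the event on the right has $\nu$-measure at least $\eps$. But it is invariant, so by Chebyshev's inequality its measure is at most $n^{-1/3}$. This is a contradiction.
\end{proof}

Fix a label $i$. For a cell $e$, let $f_e=D_{(e,i)}X'$ be the change in $X'$ when $N_{e,i}$ is increased by one. Let $h$ be the distribution function of the uniform law on $((i-1)\eta,i\eta]$. Averaging (\ref{eq:diff}) over this interval gives
\begin{equation}\label{eq:grad}
f_e=-\int_0^\infty h(w)\,\P(\Delta_e>w\mid G)\,dw .
\end{equation}
Put $\varphi_e=\E[f_e\mid\N(G,e)]$. By (\ref{eq:Delta}), the $L^4$ norms of $f_e$ and $\varphi_e$ are bounded by a constant depending only on $d$.

\begin{proposition}\label{prop:local}
As $n\to\infty$, $\Pi_k(f_e-\varphi_e)\to0$ in $L^2$.
\end{proposition}

\begin{proof}
Put $g_e=\Pi_k(f_e-\varphi_e)$. This is a polynomial of degree at most $k$ in the edge counts, and it is bounded in $L^2$. It is invariant under the permutations within classes that fix the vertices of $e$.

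Consider a labelled pattern hypergraph with at most $k$ edges, some of whose vertices may be pinned to the vertices of $e$. Its homomorphism count is the sum, over all class preserving placements of the unpinned vertices, of the product of the corresponding edge counts. By inclusion and exclusion over coincidences of vertices, the sum of a monomial over its orbit is a linear combination of such counts. Hence so is $g_e$, and by symmetry the coefficients can be taken independent of $e$. A homomorphism count is a product over the connected components of the pattern. A component with a pinned vertex contributes a function of $\N(G,e)$. Any other component contributes a function of the isomorphism class of $G$. So there are invariant functions $\gamma_\tau$, not depending on $e$, such that
\begin{equation}\label{eq:structure}
g_e(G)=\gamma_\tau(G)\qquad\text{whenever }\N(G,e)=\tau .
\end{equation}

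Fix $\tau$ with $\rho_\tau>0$. Let $z'$ be an independent labelled edge, with uniform cell and uniform label. We claim that
\begin{equation}\label{eq:stable}
\gamma_\tau(G+z')-\gamma_\tau(G)\to0\qquad\text{in probability.}
\end{equation}
Let $\mathcal E$ be the event that this difference exceeds a fixed $\eps>0$ in absolute value, and let $e$ be an independent uniform cell. The fraction of cells of type $\tau$ tends to $\rho_\tau$ by (ii), and $z'$ meets the neighbourhood of $e$ with probability $o(1)$. Therefore
\[
\P\big(\mathcal E,\ \N(G,e)=\N(G+z',e)=\tau\big)=\rho_\tau\P(\mathcal E)+o(1).
\]
On the event on the left, $|D_{z'}g_e|>\eps$ by (\ref{eq:structure}). But the first identity in (\ref{eq:chaos}) gives $\E(D_{z'}g_e)^2\le k\E g_e^2/(Rn)$. This proves (\ref{eq:stable}).

For fixed $\Lambda>0$ write $[x]_\Lambda=\max(-\Lambda,\min(x,\Lambda))$. Put $\gamma=[\gamma_\tau]_\Lambda$ and $I_e=\ind\{\N(G,e)=\tau\}$. By (\ref{eq:grad}) and symmetry,
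\[
\E[f_eI_e\gamma]=-\frac1n\int h(w)\,\E\big[\ind\{w<\Delta_e\}\,I_e\,\gamma(G(\omega))\big]\,\kappa(d(e,w)).
\]
Replace $\gamma(G(\omega))$ by $\gamma(G(\omega+(e,w)))$. This changes nothing for $w>R$, and by (\ref{eq:stable}) the total error from $w\le R$ is $o(1)$. The Mecke formula and Proposition \ref{prop:self} now give
\[
\E[f_eI_e\gamma]=-\E[W\gamma]+o(1)=-\E W\,\E\gamma+o(1)=\E[f_eI_e]\,\E\gamma+o(1).
\]
On the other hand, by symmetry and (ii),
\[
\E[\varphi_eI_e\gamma]=\E[f_e\mid I_e=1]\ \E\Big[\gamma\,n^{-d}\sum_{e'}I_{e'}\Big]=\E[f_eI_e]\,\E\gamma+o(1).
\]
Subtracting and using (\ref{eq:structure}), we obtain $\E\big[(f_e-\varphi_e)I_e[g_e]_\Lambda\big]\to0$.

By (i), finitely many types with $\rho_\tau>0$ carry all but an arbitrarily small probability. Hence $\E\big[(f_e-\varphi_e)[g_e]_\Lambda\big]\to0$. Since $\Pi_k$ is an orthogonal projection, H\"older's inequality gives
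\[
\E g_e^2=\E[(f_e-\varphi_e)g_e]\le o(1)+\|f_e-\varphi_e\|_4\,\|g_e\|_2\,\P(|g_e|>\Lambda)^{1/4}\le o(1)+C\Lambda^{-1/2}.
\]
As $\Lambda$ is arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By Theorem \ref{thm:bern}, $\Var X=\Theta(n)$. Take $\eta$ small and $R$ large, so that $\Var X'=\Theta(n)$ by (\ref{eq:disc}). Give the edges of $G$ independent uniform arrival times in $[0,1]$, and apply Lemma \ref{lem:chaos} to $F=X'$.

For $z=(e,i)$, write $f_z$ and $\varphi_z$ for the functions above with label $i$. Put
\[
u_z(s)=\E[f_z\mid\F_s],\qquad v_z(s)=\E[\varphi_z\mid\F_s].
\]
Since $\theta\sum_z1=Rn$ and the $f_z$ are bounded in $L^4$, the fourth moment sum in Lemma \ref{lem:chaos} is $O(n)$. It remains to show that $\E|\Gamma-\E\Gamma|=o(n)$.

By the second identity in (\ref{eq:chaos}) and Proposition \ref{prop:local},
\[
\int_0^1\E\big(u_z(s)-v_z(s)\big)^2ds\le\|\Pi_k(f_z-\varphi_z)\|_2^2+\|f_z-\varphi_z\|_2^2\int_0^1s^k\,ds\le o(1)+\frac Ck,
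\]
where $C$ does not depend on $k$. So $\Gamma_k:=\theta\sum_z\int_0^1v_z(s)^2ds$ satisfies
\begin{equation}\label{eq:Gamma}
\limsup_{n\to\infty}\frac1n\E|\Gamma-\Gamma_k|\le Ck^{-1/2},
\end{equation}
again with $C$ independent of $k$.

Fix $s$. Let $G'$ and $G''$ be copies of $G$ that share the edges arriving by time $s$ and are otherwise independent. Then
\[
v_z(s)^2=\E\big[\varphi_z(G')\varphi_z(G'')\mid\F_s\big].
\]
The shared edges and the two sets of later edges together form a labelled Poisson hypergraph of bounded mean degree. The product $\varphi_z(G')\varphi_z(G'')$ is bounded in $L^2$, and it is a function of the neighbourhood of $e$ in that hypergraph. By (ii), its average over the cells is within $o(1)$ of its mean in $L^1$. Conditional expectation contracts $L^1$, so the same is true of the average of $v_z(s)^2$. Summing over labels and using dominated convergence in $s$, we get $\E|\Gamma_k-\E\Gamma_k|=o(n)$.

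Letting $k\to\infty$ in (\ref{eq:Gamma}) gives $\E|\Gamma-\E\Gamma|=o(n)$. By Lemma \ref{lem:chaos}, $X'$ is asymptotically normal. By (\ref{eq:disc}), the standardizations of $X$ and $X'$ are within $C(e^{-cR}+\eta^2)^{1/2}$ of each other in $L^2$, with constants depending only on $d$. Letting $\eta\to0$ and $R\to\infty$ proves the theorem for exponential entries. The uniform case follows because $X-X^{\rm u}$ is bounded in $L^2$, by (\ref{eq:unif}).
\end{proof}

\section{Conclusion and Possible Extensions}

For uniform or exponential entries, in each fixed dimension $d\ge3$, the smallest sum of selections has relative fluctuations of order $n^{-1/2}$, Bernstein type tails and a Gaussian limit. Theorem \ref{thm:clt} is normalized by the exact mean and variance. We have not shown that $n^{2d-3}\Var M_n$ converges, and we do not obtain a rate of convergence to the normal law. Our arguments also leave aside the value of $\lim n^{d-2}\E M_n$ predicted in \cite{MMR}.

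The two main ingredients use little of the structure of the problem. The random move in Proposition \ref{prop:many} makes sense for the minimum of an additive cost over any family of sets. The convexity argument in Proposition \ref{prop:self} needs a symmetry group that acts transitively on the feasible solutions. This suggests similar theorems for perfect matchings and Hamilton cycles in complete hypergraphs. The planar assignment problem, in which $\sum_{i,j}a_{i,j,\ell(i,j)}$ is minimized over Latin squares $\ell$, would need new ideas. Permutations of rows, columns and symbols do not act transitively on Latin squares, and we know of no substitute there for the exchange of vertices.

\end{document}
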